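# Delay-Independent Step-Sizes for the Asynchronous Dual Gradient Method: Two Scalar Coupling Constraints per Agent Is the Exact Limit

Claude

*Autonomous unpublished manuscript*

**Summary.** We study agents with strongly convex composite costs that are coupled by affine equality constraints. Each scalar constraint has its own multiplier, updated by a projected gradient step that uses the current value of that multiplier and outdated values of the others. We determine when the step-sizes can be chosen without regard to the delays. If the multipliers are confined to compact intervals containing a dual solution, then fixed step-sizes give primal convergence for all costs and all bounded delays *if and only if every agent enters at most two constraints*.

Under this two-constraint condition we also treat unbounded delays. The midpoint of the limiting oscillation of any bounded run is an exact dual solution. With any positive dual regularization, or with smooth costs and a nondegeneracy condition, the method converges linearly per communication epoch to the corresponding dual minimizer, and no intervals are needed. The proofs use neither diagonal dominance nor order preservation. They rest on an inequality for the normal derivatives of a convex function on a rectangle.

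## 1 Introduction

### 1.1 Background and Motivation

Dual methods coordinate agents through prices, with one price for each coupling constraint. Wang and Hu [1] developed such a method for composite costs and allowed each agent to hold its own linear interpretation of the global constraint. For delays of at most $D$, they proved an $O(1/K)$ rate with step-sizes of order $(D+1)^{-2}$.

A step-size that depends on $D$ requires a guarantee about the worst future delay, and it slows down every update. The freedom of interpretation in [1] suggests a structural question: *which ways of writing the constraints make this guarantee unnecessary?* We answer this question completely for separately updated scalar multipliers. The answer depends only on the zero pattern of the constraints.

### 1.2 Literature Review

For general constraints, asynchronous dual ascent converges when the step-sizes are small relative to a delay bound [1, 5, 8]. Primal-dual methods can fail if the agents disagree about the multipliers [9], and totally asynchronous variants therefore restrict such disagreement [10].

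Results that need no delay bound usually rely on one of two mechanisms.

The first is contraction or non-expansiveness in a fixed weighted maximum norm [3, 4, 5, 7, 11]. For linear iterations under unbounded delays, Chazan and Miranker [2] showed that such a contraction is also necessary.

The second is order preservation, which Bertsekas and El Baz [6] used for single-commodity network flows. Tseng, Bertsekas and Tsitsiklis [7] then proved convergence for these flows under every finite delay bound. These two papers are the closest predecessors of ours. In their flow problems, an agent is a scalar arc flow with coefficients $+1$ and $-1$.

Sums of convex *quadratic* functions of two variables are also understood. Their Hessians are diagonally dominant after scaling [12, 13], so the first mechanism applies. For non-quadratic terms the scaling varies from point to point, and the mixed derivatives change sign. The same obstacle appears in min-sum message passing: a convex decomposition suffices for quadratics [14], while the non-quadratic theorem of [15] assumes one global scaling. We are not aware of an earlier convergence theorem of this kind for arbitrary convex terms in two variables.

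Our contributions are as follows.

- We prove an inequality for convex functions on rectangles and describe its equality case (Lemma 3).
- If every agent enters at most two constraints, bounded runs recover the primal solution under all bounded delays. Under unbounded delays, their limiting midpoint is dual optimal (Theorem 1). Local decisions may have any dimension, and costs may be non-smooth.
- Under the same condition, regularization or nondegenerate curvature gives an explicit linear rate per epoch (Theorem 2).
- If some agent enters three constraints, a quadratic instance defeats all sufficiently small constant step-sizes under bounded delays. Under unbounded delays, it defeats every deterministic local rule that would clear its own constraint if the other prices were frozen (Theorem 3).

Three ingredients come from earlier work. Nested boxes are the standard framework of asynchronous analysis [5]. Following an extremal coordinate backwards in time is an idea from [7]. Averaging an upper and a lower solution appears in the study of systems with two variables per inequality [16].

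### 1.3 Paper Structure and Notations

Section 2 collects preliminaries, Section 3 states the problem, and Section 4 gives the algorithm. Section 5 contains the results, Section 6 gives examples, and Section 7 concludes. Proofs are in the appendices.

We write $\partial_u$ for a partial derivative and $\mathbb I_\Omega$ for an indicator function. A *box* is a product $J=\prod_u[l_u,r_u]$ of compact intervals, possibly degenerate. Its widths are $w_u=r_u-l_u$. The *bounding box* of a bounded set is the smallest box containing it.

## 2 Preliminaries

### 2.1 Fenchel Conjugate

Let $H^\diamond(q)=\sup_x\{q^\top x-H(x)\}$.

**Lemma 1** ([17, Chs. 4–5]). *Let $H$ be proper, closed and $\sigma$-strongly convex. Then $H^\diamond$ is finite and differentiable. Its gradient is the maximizer in the definition, is $1/\sigma$-Lipschitz, and satisfies*
$$H^\diamond(q')-H^\diamond(q)-\nabla H^\diamond(q)^\top(q'-q)\ge\tfrac\sigma2\|\nabla H^\diamond(q')-\nabla H^\diamond(q)\|^2 .$$
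*If $H$ is finite with an $L$-Lipschitz gradient, then $H^\diamond-\frac1{2L}\|\cdot\|^2$ is convex.*

### 2.2 Contact Sets

**Lemma 2.** *Let $\phi$ be convex and differentiable on $\mathbb R^n$. Each set $\{\nabla\phi=g\}$ is convex. If $\phi$ is affine on a segment, then $\nabla\phi$ is constant on that segment.*

Indeed, $\{\nabla\phi=g\}$ is the set of minimizers of $\phi-\langle g,\cdot\rangle$. For the second statement, subtract the tangent plane at a point of the segment. The difference is nonnegative and vanishes on the segment.

## 3 Problem Formulation

Agent $i\in\mathcal V$ has a decision $x_i\in\mathbb R^M$ and a cost $H_i=f_i+g_i+\mathbb I_{\Omega_i}$. We list the rows of all the agents' interpretations of the global constraint as $u=1,\dots,n$:
$$\textbf{(P)}\qquad \min_x\ \sum_{i\in\mathcal V}H_i(x_i)\quad\text{subject to}\quad\sum_{i\in\mathcal V}a_{ui}^\top x_i=b_u,\quad u=1,\dots,n .$$
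The rows are nonzero and consistent, and they may be linearly dependent. Agent $i$ *enters* the rows in $\mathcal R_i=\{u:a_{ui}\ne0\}$.

**Assumption 1.** Each $H_i$ is proper, closed and $\sigma_i$-strongly convex, with $\sigma_i>0$.

The structural property studied in this paper is the following.

**Two-constraint condition.** $|\mathcal R_i|\le2$ for every $i\in\mathcal V$.

A constraint may still contain any number of agents.

## 4 Dual Gradient Based Algorithm Development

### 4.1 Dual Problem

For a price vector $\theta\in\mathbb R^n$, define
$$p_i(\theta)=H_i^\diamond\Big(-\sum_u a_{ui}\theta_u\Big),\qquad x_i(\theta)=\nabla H_i^\diamond\Big(-\sum_u a_{ui}\theta_u\Big).$$
The dual problem is to minimize $\Psi(\theta)=\sum_ip_i(\theta)+b^\top\theta$.

We have $\partial_up_i=-a_{ui}^\top x_i(\theta)$, which is $\|a_{ui}\|^2/\sigma_i$-Lipschitz in $\theta_u$. Put
$$h_u=\sum_i\|a_{ui}\|^2/\sigma_i .$$
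Price $u$ is kept in a closed interval $\Theta_u$, possibly all of $\mathbb R$, with projection $\Pi_u$. Let $\Theta=\prod_u\Theta_u$.

**Assumption 2.** The set $\mathcal H$ of global minimizers of $\Psi$ that lie in $\Theta$ is nonempty.

For $\theta^*\in\mathcal H$, the equation $\nabla\Psi(\theta^*)=0$ says that $x(\theta^*)$ is feasible. Since $x(\theta^*)$ also minimizes the Lagrangian, it is the unique solution $x^*$ of (P).

### 4.2 Discussion on Constraints

**Example 1.** The two-constraint condition holds for network flows with arbitrary gains of either sign. It also holds for devices that connect two balance equations and have an arbitrary convex operating region. Examples are a convex model of a lossy line, a combined heat and power unit, and an inverter supplying active and reactive power.

**Example 2.** The condition depends on the interpretation. In the market of [1], five agents hold copies of one balance equation, so each agent enters five rows. The same feasible set satisfies the condition if only one or two copies are held.

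**Example 3.** Some constraints have no such interpretation. Let $M=1$, and let $A$ have three rows and seven columns, any three of which are linearly independent. Every interpretation contains three independent rows $t_1^\top A,t_2^\top A,t_3^\top A$. Each column would have to be orthogonal to some $t_j$, but each $t_j$ is orthogonal to at most two columns.

### 4.3 Asynchronous Dual Gradient Algorithm

Each row is managed by a process called its *owner*. Choose a regularization parameter $\nu\in[0,1)$ and step-sizes satisfying
$$c_u>0,\qquad c_uh_u\le1-\nu .\tag{1}$$

**Algorithm 1.** Start from $\theta(0)\in\Theta$. Each owner $u$ repeats the following steps at its own pace.

1. Send the current price $\theta_u$ to the agents that enter row $u$.
2. Collect their replies. Each agent uses this price together with whatever values it holds for the other prices.
3. Update by (2).

Formally, owner $u$ updates at the instants $k\in\mathcal K_u$ and keeps its price otherwise:
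$$\theta_u(k+1)=\Pi_u\Big[(1-\nu)\theta_u(k)+c_u\Big(\sum_ia_{ui}^\top x_i\big(\theta^{u,i}(k)\big)-b_u\Big)\Big].\tag{2}$$
The *view* $\theta^{u,i}(k)$ has entry $u$ equal to $\theta_u(k)$. Its entry $v\ne u$ is $\theta_v(\tau_v^{u,i}(k))$, where $0\le\tau_v^{u,i}(k)\le k$. We call $x_i(\theta^{u,i}(k))$ a *reply*.

A schedule is *admissible* if every $\mathcal K_u$ is infinite and every $\tau_v^{u,i}(k)\to\infty$. This permits unbounded delays and reordered messages. A schedule is *$D$-bounded* if $k-\tau_v^{u,i}(k)\le D$ and every $\mathcal K_u$ meets each set of $D+1$ consecutive instants. It is *bounded* if it is $D$-bounded for some $D$.

Time is measured in *epochs*. Let $k_0=0$. Let $k_{m+1}$ be the least integer such that each owner has an update in $[k_m,k_{m+1})$ from which onwards it uses only indices $\tau\ge k_m$. Every admissible schedule has infinitely many epochs, and a $D$-bounded schedule has $k_m\le(2D+1)m$.

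Finally, put
$$\|\theta\|_c^2=\sum_u\theta_u^2/c_u,\qquad\Psi_\nu=\Psi+\tfrac\nu2\|\cdot\|_c^2 .$$
Without delays, (2) is a projected gradient step for $\Psi_\nu$.

**Remark 1.** Apart from the optional projection and regularization, Algorithm 1 differs from the method of [1] in two respects. First, the non-smooth part is handled inside the local reply, rather than by an additional multiplier. Second, an owner's own price is current.

The second change cannot be avoided. Without it, a single constraint with quadratic costs gives the error recursion $e(k+1)=e(k)-ch\,e(k-D)$. This is asymptotically stable only if $ch<2\sin\frac{\pi}{4D+2}$ [18].

## 5 Convergence Analysis and Discussion

For a convex differentiable function $\phi$ and a box $J$, define
$$s_u^+(\phi,J)=\min_{\theta\in J,\ \theta_u=r_u}\partial_u\phi(\theta),\qquad s_u^-(\phi,J)=\max_{\theta\in J,\ \theta_u=l_u}\partial_u\phi(\theta),$$
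$$F(\phi,J)=\sum_uw_u\big(s_u^+(\phi,J)-s_u^-(\phi,J)\big).$$
The slopes $s_u^\pm$ describe the weakest inward push that outdated information can produce on a face of $J$. A single face may be pushed outward. In two variables, however, the weighted total never points outward.

**Lemma 3 (Rectangle inequality).** *Let $\phi$ be convex and differentiable on $\mathbb R^n$ and depend on at most two coordinates. Let $J$ be a box with center $z$.*

*(a) $F(\phi,J)\ge0$.*

*(b) Suppose that $F(\phi,J)=0$. Let $z'\in J$ satisfy $\nabla\phi(z')=\nabla\phi(z)$, and let $t\in(0,1]$. Then the box $J'=z'+t(J-z')$ satisfies $s_u^\pm(\phi,J')=\partial_u\phi(z)$ for every $u$.*

The proof is in Appendix A.

**Theorem 1.** *Suppose that Assumptions 1 and 2, the two-constraint condition and (1) hold. Consider a run of Algorithm 1 with bounded iterates; this is automatic when $\Theta$ is compact.*

*(a) Under every admissible schedule, the vector with entries*
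$$\tfrac12\Big(\liminf_{k\to\infty}\theta_u(k)+\limsup_{k\to\infty}\theta_u(k)\Big)$$
*minimizes $\Psi_\nu$ over $\Theta$. For $\nu=0$, it belongs to $\mathcal H$.*

*(b) Let $\nu=0$ and $c_uh_u<1$ for all $u$. Under every bounded schedule, $\operatorname{dist}(\theta(k),\mathcal H)\to0$, and the replies of each agent $i$ converge to $x_i^*$.*

The proof is in Appendix C.

To state a rate, let $L_i$ be a Lipschitz constant of $\nabla H_i$. Set $1/L_i=0$ if $H_i$ is not finite with a Lipschitz gradient. Define the symmetric matrix $W$ by
$$W_{uu}=\sum_i\frac{\|a_{ui}\|^2}{L_i},\qquad W_{uv}=-\sum_i\frac{|a_{ui}^\top a_{vi}|}{L_i}\quad(u\ne v).$$
Under the two-constraint condition, each agent contributes a positive semidefinite term to $W$. With $C=\operatorname{diag}(c_u)$, put
$$\mu=\nu+\lambda_{\min}(C^{1/2}WC^{1/2}),\qquad\Gamma=\|C^{1/2}\nabla\Psi_\nu(\theta(0))\| .$$

**Theorem 2.** *Suppose that Assumptions 1 and 2, the two-constraint condition and (1) hold, and that $\mu>0$. The intervals $\Theta_u$ may be unbounded. Under every admissible schedule, the iterates converge to a minimizer $\theta^\nu$ of $\Psi_\nu$ over $\Theta$, and*
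$$\|\theta(k)-\theta^\nu\|_c\le(1-\mu)^{m/2}\,\frac\Gamma\mu\qquad\text{for all }k\ge k_m .$$

For smooth costs, $\mu>0$ often holds with $\nu=0$. Join two rows when an agent enters both. It suffices that each connected component has an agent that enters exactly one row, or enters two rows with non-parallel vectors. Such an agent forces a null vector of $W$ to vanish on its rows, and zeros then propagate along the edges.

For non-smooth costs, regularization gives the following bound.

**Corollary 1.** *In Theorem 2, let $\nu>0$, $\theta(0)=0$ and $\theta^*\in\mathcal H$. For each $i$, let $\hat x_i$ be any reply computed from prices with indices at least $k_m$. Then*
$$\sum_i\sigma_i\|\hat x_i-x_i^*\|^2\le\big(16\nu^{-2}(1-\nu)^m+2\nu\big)\|\theta^*\|_c^2 .$$

The right-hand side is at most $3\nu\|\theta^*\|_c^2$ after $\nu^{-1}\log(16\nu^{-3})$ epochs. This number does not depend on the size of the network. For a $D$-bounded schedule the resulting time is linear in $D$, although no parameter depends on $D$.

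The same argument removes scaled diagonal dominance from the min-sum theorem of [15], in the case of convex terms on a compact box.

**Corollary 2.** *Let $\Phi(\theta)=\sum_{\{u,v\}}\phi_{uv}(\theta_u,\theta_v)+\sum_u\phi_u(\theta_u)$. Suppose that all terms are convex with Lipschitz gradients and that each $\phi_u$ is strongly convex. On any compact box, the estimates of synchronous min-sum message passing, started from zero messages, converge linearly to the minimizer of $\Phi$.*

Theorem 2 and both corollaries are proved in Appendix D.

We now turn to the converse. Let each owner choose its next price in $\Theta_u$ by any deterministic rule based on its past prices and replies. Call the rule *responsive* for an instance if it has the following property: whenever the other prices in its views are frozen at common values from some time on, its own price converges to the corresponding minimizer of $\Psi$ over $\Theta_u$. Such a rule may use memory and adaptive or diminishing step-sizes.

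**Theorem 3.** *Suppose that some agent enters at least three rows. Let $\Theta$ be compact, with $\theta(0)$ in its interior. There are quadratic costs satisfying Assumptions 1 and 2 with the following properties.*

*(a) For any responsive rules, there is an admissible schedule under which the replies do not converge to $x^*$.*

*(b) For Algorithm 1 with $\nu=0$ and any step-sizes satisfying (1), however small, this schedule can be chosen bounded.*

The proof is in Appendix E. It is a form of the classical instability of the Jacobi method [2, 5]. Theorems 1(b) and 3(b) together give the characterization.

**Theorem 4.** *Fix the constraints of (P), a compact $\Theta$, an interior point $\theta(0)$, and $\nu=0$. The following statements are equivalent.*

1. *Every agent enters at most two constraints.*
2. *For all costs satisfying Assumptions 1 and 2 and all step-sizes with $0<c_uh_u<1$, the replies converge to $x^*$ under every bounded schedule.*
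3. *For all quadratic costs satisfying Assumptions 1 and 2, there exist step-sizes with $0<c_uh_u<1$ for which the replies converge to $x^*$ under every bounded schedule.*

**Remark 2.** Agents with special costs may enter more rows. Suppose that, after reflecting some coordinates, $\partial_up_i$ is nonincreasing in $\theta_v$ for all $v\ne u$. This is the substitutes property, and the reflections may differ from agent to agent. In the reflected coordinates,
$$F(p_i,J)=\langle\nabla p_i(r)-\nabla p_i(l),\,r-l\rangle\ge0 .$$
If equality holds, Lemma 2 shows that $\nabla p_i$ equals $\nabla p_i(z)$ at $l$, at $r$, and at the corresponding corners of $J'$. Hence both parts of Lemma 3 hold for $p_i$. Theorems 1 and 2 therefore remain valid for any mixture of such agents and two-constraint agents, with the former omitted from $W$.

## 6 Analytical Examples

### 6.1 A Market with Several Copies of One Constraint

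Consider the market of [1] with quadratic costs and no local bounds. Let $n$ owners hold nonzero multiples $T_u$ of the balance equation. Take $\Theta=\mathbb R^n$, $\nu=0$ and $c_u=\gamma/h_u$, where $0<\gamma<1$.

Suppose that the owners' prices are exchanged after every $m$ local updates. In each such phase, every owner removes the fraction $1-(1-\gamma)^m$ of the error in the effective price $\sum_uT_u\theta_u$. The error is therefore multiplied by
$$1-n\big(1-(1-\gamma)^m\big).$$

For $n=5$ and $\gamma=0.2$, this factor is $0$ when $m=1$, but it is $-1.44$ when $m=3$. For $n=2$, it lies in $(-1,1)$ for every $m$.

Now take $n=2$, $\gamma=1/2$ and phases of lengths $2,3,4,\dots$. The product of the moduli of the factors is positive, so the prices oscillate forever. Thus bounded delays cannot be dropped from Theorem 1(b).

### 6.2 A Network Outside the Two Classical Mechanisms

On each edge $\{u,v\}$ of a graph, place an agent with $H_i(x)=\frac12\|x\|^2+\mathbb I_{\{\|x\|\le1\}}(x)$ on $\mathbb R^2$. Its two coordinates enter rows $u$ and $v$. When $\rho^2=\theta_u^2+\theta_v^2>1$,
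$$\nabla^2p_i=\rho^{-3}\begin{pmatrix}\theta_v^2&-\theta_u\theta_v\\-\theta_u\theta_v&\theta_u^2\end{pmatrix}.$$
The mixed derivative changes sign, so the gradient map preserves no orthant order.

Given positive weights $\omega$, choose $\theta$ with large entries such that $|\theta_u|/\omega_u$ has a unique maximizer $u$. Weighted diagonal dominance fails in that row. Hence, for $\nu=0$, the gradient map on $\mathbb R^n$ is not non-expansive in any weighted maximum norm. The two-constraint condition nevertheless holds.

### 6.3 Pointwise Diagonal Dominance Is Not Enough

Theorem 1 cannot be explained by testing the Hessian at each point. On $[-1,1]^3$, let
$$\Psi(\theta)=\tfrac12\sum_{u<v}(\theta_u+\theta_v)^2+\varepsilon\Big(\|\theta\|^2+\sum_u(\theta_1+\theta_2+\theta_3+3\theta_u)^4\Big).$$
Negating the off-diagonal entries of the Hessian gives $3I-\mathbf 1\mathbf 1^\top+\varepsilon E(\theta)$, where $\mathbf 1^\top E(\theta)\mathbf 1=6$. The least eigenvalue of this matrix is $2\varepsilon+O(\varepsilon^2)$, uniformly on the cube. For small $\varepsilon>0$, the Hessian is therefore strictly diagonally dominant after scaling at every point.

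However, $\partial_1\Psi(1,-1,-1)=-382\varepsilon<0$. An owner who sees the other two prices at $-1$ reaches $+1$ in finitely many steps. By symmetry, phases of a fixed length make the iterates alternate between $-\mathbf 1$ and $\mathbf 1$, although the unique minimizer is $0$.

## 7 Conclusion

For separately updated scalar multipliers in compact intervals, delay-independent step-sizes work for all strongly convex composite costs exactly when every agent enters at most two constraints. With regularization or nondegenerate curvature, the same condition gives a linear rate per epoch under unbounded delays.

When $\mu=0$, we have not proved a rate, and we have not proved boundedness of the iterates without projection. The classification of owners that update several multipliers jointly also remains open.

## Appendix A. Proof of Lemma 3

We may assume $n=2$. We first prove the following claim.

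> If $F(\phi,J)\le0$, there is a vector $g$ such that the convex set $Z=\{\theta\in J:\nabla\phi(\theta)=g\}$ meets every side of $J$ and contains $z$.

The claim is trivial if $J$ is a point. If $J$ is a segment, then $F\le0$ forces $\phi$ to be affine on it, and Lemma 2 gives $Z=J$.

Otherwise, note that $F$ is unchanged when we translate, rescale or reflect coordinates, or subtract an affine function. We may therefore assume that
$$J=[-1,1]^2,\qquad s_1^+=-s_1^-=\alpha,\qquad s_2^+=-s_2^-=\beta .$$
The hypothesis becomes $\alpha+\beta\le0$.

**Step 1: $\alpha=\beta=0$.** Suppose that $\alpha=-\gamma<0$. There are points $P=(1,\eta_P)$ and $Q=(-1,\eta_Q)$ of $J$ with
$$\partial_1\phi(P)=-\gamma,\qquad\partial_1\phi(Q)=\gamma .$$
Convexity gives $\eta_P\ne\eta_Q$. After a reflection of the second coordinate, $d=(\eta_P-\eta_Q)/2$ lies in $(0,1]$. Within this step, subtract an affine function of the second coordinate so that $\phi(P)=\phi(Q)=0$. This preserves $s_2^+-s_2^-=2\beta$.

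The gradients at $P$ and $Q$ differ, so by Lemma 2 the function $\phi$ is not affine on $PQ$. Hence $\phi<0$ inside this segment. Its derivative in the direction $P-Q=(2,2d)$ is positive at $P$ and negative at $Q$, which gives
$$\partial_2\phi(P)>\gamma/d,\qquad\partial_2\phi(Q)<-\gamma/d .\tag{3}$$

Let $-1\le\xi<1$. The tangent inequality at $P$ gives $\phi(\xi,\eta_P)\ge\gamma(1-\xi)$. The point of $PQ$ with abscissa $\xi$ lies a distance $d(1-\xi)$ below $(\xi,\eta_P)$, and $\phi\le0$ there. The vertical chord between these two points therefore has slope at least $\gamma/d$.

For $\xi>-1$, this slope is strictly larger than $\gamma/d$. For $\xi=-1$, the second inequality in (3) shows that $\phi$ is not affine on the chord. In both cases $\partial_2\phi(\xi,\eta_P)>\gamma/d$. By (3), this also holds for $\xi=1$.

Since $\partial_2\phi$ is nondecreasing in the second coordinate, we obtain $s_2^+>\gamma/d\ge\gamma$. The same argument for $\phi(-\,\cdot)$ gives $s_2^-<-\gamma$. Thus $\beta>\gamma$, which contradicts $\alpha+\beta\le0$.

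Therefore $\alpha\ge0$, and by symmetry $\beta\ge0$. Both are then zero.

**Step 2: every side contains a global minimizer.** Minimize $\phi$ over each of the four sides, and let $\bar\phi$ be the largest of the four minima. By symmetry, suppose it belongs to the right side.

The convex set $\{\phi\le\bar\phi\}\cap J$ meets the top and the bottom, so it meets every horizontal line through $J$. Since $s_1^+=0$, some point $P=(1,\eta)\in J$ has $\partial_1\phi(P)=0$. This point minimizes $\phi$ on its horizontal line. Hence $\phi(P)\le\bar\phi$, so $P$ also minimizes $\phi$ on the right side.

If $|\eta|<1$, it follows that $\partial_2\phi(P)=0$. If $\eta=1$, then $0\ge\partial_2\phi(P)\ge s_2^+=0$. The case $\eta=-1$ is symmetric. Thus $\nabla\phi(P)=0$ and $\bar\phi=\min\phi$. With $g=0$, the set $Z$ meets every side.

If $0\notin Z$, some linear function $t_1\theta_1+t_2\theta_2$ is strictly negative on $Z$. Suppose $|t_1|\ge|t_2|$, the other case being symmetric. This function is nonnegative on the side $\theta_1=\operatorname{sign}t_1$, which is a contradiction. The claim follows.

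**Step 3: conclusion.** Assume $F(\phi,J)\le0$, and take $z'\in Z$ and $t\in(0,1]$. The convex set $Z'=z'+t(Z-z')$ is contained in $Z\cap J'$ and meets every side of $J'$. Hence every axis-parallel line through $J'$ meets $Z'$.

Along a line in direction $u$, the derivative $\partial_u\phi$ is nondecreasing, so $s_u^-(\phi,J')\le g_u\le s_u^+(\phi,J')$. Both inequalities are equalities, because $Z'$ meets the two sides concerned. This proves (b). Taking $t=1$ shows that $F\le0$ implies $F=0$, which proves (a). ∎

## Appendix B. Evolution of Boxes

For a box $J\subseteq\Theta$, put
$$S_u^+(J)=\sum_is_u^+(p_i,J)+b_u+\frac{\nu r_u}{c_u},\qquad S_u^-(J)=\sum_is_u^-(p_i,J)+b_u+\frac{\nu l_u}{c_u},$$
$$F(J)=\sum_uw_u(S_u^+-S_u^-)=\sum_iF(p_i,J)+\nu\|w\|_c^2 .$$
Let $\mathcal T(J)$ be the box whose $u$th interval is
$$\big[\Pi_u(l_u-c_uS_u^-),\ \Pi_u(r_u-c_uS_u^+)\big].$$
These quantities depend continuously on $J$. Write $\delta_u=1-\nu-c_uh_u\ge0$.

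**Lemma 4.** *Suppose that Assumption 1, the two-constraint condition and (1) hold.*

*(a) If all the views in an update (2) lie in $J$, then the argument $y$ of $\Pi_u$ satisfies*
$$l_u-c_uS_u^-\ \le\ y\ \le\ r_u-c_uS_u^+-\delta_u\big(r_u-\theta_u(k)\big).\tag{4}$$
*In particular, the new price lies in the $u$th interval of $\mathcal T(J)$.*

*(b) $F(J)\ge\mu\|w\|_c^2$. Every box $J'\subseteq J\cap\mathcal T(J)$ has widths $w'$ with $\|w'\|_c^2\le(1-\mu)\|w\|_c^2$.*

*(c) If $J\subseteq\mathcal T(J)$, then $F(p_i,J)=0$ for all $i$, and the center $z$ of $J$ minimizes $\Psi_\nu$ over $\Theta$.*

*Proof.* (a) Fix the other entries of all views. As a function of the owner's price, $y$ has all difference quotients at least $\delta_u$. Comparing with the values at $l_u$ and $r_u$ gives (4).

(b) By Lemma 1, $p_i$ is the sum of $\frac1{2L_i}\|\sum_ua_{ui}\theta_u\|^2$ and a convex function of at most two coordinates. The functional $F(\cdot,J)$ is superadditive, and it is nonnegative on the second summand by Lemma 3. For a quadratic $\frac12\theta^\top G\theta$, it equals
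$$\sum_uG_{uu}w_u^2-\sum_{u\ne v}|G_{uv}|w_uw_v .$$
Hence $F(J)\ge w^\top Ww+\nu\|w\|_c^2\ge\mu\|w\|_c^2$.

We have $w_u'\le w_u$. Since $\Pi_u$ is non-expansive, we also have $w'_u\le w_u-c_u(S_u^+-S_u^-)$. Multiply these two inequalities, divide by $c_u$, and sum over $u$. This gives $\|w'\|_c^2\le\|w\|_c^2-F(J)$.

(c) If $w_u>0$, then $r_u>\inf\Theta_u$ and $l_u<\sup\Theta_u$. The inclusion therefore gives $S_u^+\le0\le S_u^-$. Hence $F(J)\le0$.

By Lemma 3(a), every $F(p_i,J)$ vanishes, and $\nu w=0$. Lemma 3(b) then gives $S_u^\pm=\partial_u\Psi_\nu(z)$ for all $u$. If $w_u>0$, this derivative is zero. If $w_u=0$, the inclusion reads $z_u=\Pi_u(z_u-c_u\partial_u\Psi_\nu(z))$. These are the optimality conditions over $\Theta$. ∎

## Appendix C. Proof of Theorem 1

**(a)** Let $J^m$ be the bounding box of $\{\theta(k):k\ge k_m\}$. Every price at a time $k\ge k_{m+1}$ results from an update whose views lie in $J^m$. By Lemma 4(a),
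$$J^{m+1}\subseteq J^m\cap\mathcal T(J^m).\tag{5}$$
These boxes decrease to $J^\infty=\prod_u[\liminf\theta_u,\limsup\theta_u]$. Continuity gives $J^\infty\subseteq\mathcal T(J^\infty)$, and Lemma 4(c) applies.

**(b)** Let the schedule be $D$-bounded. A *complete run* is a bounded sequence in $\Theta$, indexed by $\mathbb Z$, that satisfies (2) for some $D$-bounded schedule on $\mathbb Z$.

At each instant there are finitely many choices of active owners and delays. A diagonal argument therefore shows that any sequence of time shifts of a complete run has a subsequence converging pointwise to a complete run. The same holds for shifts of the given run by times tending to $+\infty$.

We show that every complete run is constant and equal to a point of $\mathcal H$.

**Step 1: trapping boxes.** Fix a complete run and an integer $K$. Let $J$ be the bounding box of its values at times $k\le K$. Every price at such a time results from an earlier update with views in $J$. Thus $J\subseteq\mathcal T(J)$. By Lemma 4(c) and Assumption 2, the center $z$ lies in $\mathcal H$, so $\nabla\Psi(z)=0$.

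Let $z'\in\mathcal H\cap J$. Since $\Psi$ is constant on the segment $zz'$, each convex term $p_i$ is affine there. Lemma 2 gives $\nabla p_i(z')=\nabla p_i(z)$. By Lemma 3(b), every box $J'=z'+t(J-z')$ with $t\in(0,1]$ satisfies
$$S_u^\pm(J')=0\quad\text{for all }u.\tag{6}$$
By (4), once $D+1$ consecutive iterates lie in $J'$, all later iterates do. In particular, $J$ is the bounding box of the whole run.

**Step 2: a constant limit in the past.** Let $\mathcal A$ be the set of pointwise limits of $\theta(\cdot+n_j)$ with $n_j\to-\infty$. It is a nonempty set of complete runs, closed under shifts and pointwise limits. Choose a member with the fewest nonconstant coordinates, and let $\tilde J$ be its bounding box.

Suppose that coordinate $u$ of this member is nonconstant. Shift to times at which that coordinate approaches its supremum $\tilde r_u$, and pass to a limit. We obtain a member $\vartheta\in\mathcal A$ that stays in $\tilde J$ and has $\vartheta_u(0)=\tilde r_u$.

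By Step 1, $S_u^\pm(\tilde J)=0$. Since $\delta_u>0$, inequality (4) shows that a price below $\tilde r_u$ remains below $\tilde r_u$ after an update. Therefore $\vartheta_u(k)=\tilde r_u$ for all $k\le0$.

Shifting towards $-\infty$ now gives a member of $\mathcal A$ in which coordinate $u$ is constant. The coordinates that were constant remain so, which contradicts minimality. Hence $\mathcal A$ contains a constant run $z'\in J$. By Step 1 applied to this run, $z'\in\mathcal H$.

**Step 3: conclusion.** For every $t\in(0,1]$, the box $z'+t(J-z')$ is a neighborhood of $z'$ relative to $J$. By Step 2, the run has $D+1$ consecutive iterates in this box at arbitrarily early times. By Step 1, the whole run lies in it. Letting $t\to0$ shows that the run is identically $z'$.

Return to the given run. Every sequence $k_j\to\infty$ has a subsequence along which $\theta(k_j-D),\dots,\theta(k_j)$ all converge to one point of $\mathcal H$. Both assertions follow, because $x_i(\cdot)$ is continuous and equals $x_i^*$ on $\mathcal H$. ∎

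## Appendix D. Proofs of Theorem 2 and Its Corollaries

**Proof of Theorem 2.** Let $J$ be the bounding box of $\theta(0),\dots,\theta(K)$.

If $r_u>\theta_u(0)$, then $r_u$ results from an update with views in $J$, and $r_u>\inf\Theta_u$. By (4), $S_u^+\le0$. If $r_u=\theta_u(0)$, then $\theta(0)$ lies on the corresponding face, so $S_u^+\le\partial_u\Psi_\nu(\theta(0))$. Symmetric statements hold for $S_u^-$.

When $w_u>0$, at most one endpoint equals $\theta_u(0)$. Hence, by Lemma 4(b),
$$\mu\|w\|_c^2\le F(J)\le\sum_uw_u\,|\partial_u\Psi_\nu(\theta(0))|\le\Gamma\|w\|_c .$$
This holds for every $K$. The run is therefore bounded, and the widths of $J^0$ satisfy $\|w^0\|_c\le\Gamma/\mu$. By (5) and Lemma 4(b),
$$\|w^m\|_c\le(1-\mu)^{m/2}\,\Gamma/\mu .\tag{7}$$
The boxes shrink to a point $\theta^\nu$, which is a minimizer by Theorem 1(a). For $k\ge k_m$, both $\theta(k)$ and $\theta^\nu$ lie in $J^m$. ∎

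**Proof of Corollary 1.** Suppose that, for each $i$, the vectors $\theta^i$ and $\theta'$ differ by at most $w_u$ in coordinate $u$. Lemma 1 and $|\mathcal R_i|\le2$ give
$$\sum_i\sigma_i\|x_i(\theta^i)-x_i(\theta')\|^2\le2\sum_uh_uw_u^2\le2\|w\|_c^2 .\tag{8}$$

Since $\partial_u\Psi_\nu(0)=-\sum_ia_{ui}^\top(x_i(0)-x_i^*)$, the Cauchy–Schwarz inequality and (8) give
$$\Gamma^2\le2\sum_i\sigma_i\|x_i(0)-x_i^*\|^2\le4\|\theta^*\|_c^2 .$$
By (7), (8) and $\mu\ge\nu$,
$$\sum_i\sigma_i\|\hat x_i-x_i(\theta^\nu)\|^2\le8\nu^{-2}(1-\nu)^m\|\theta^*\|_c^2 .$$
Finally, Lemma 1 and $\Psi_\nu(\theta^\nu)\le\Psi_\nu(\theta^*)$ give
$$\sum_i\sigma_i\|x_i(\theta^\nu)-x_i^*\|^2\le2\big(\Psi(\theta^\nu)-\Psi(\theta^*)\big)\le\nu\|\theta^*\|_c^2 .$$
Combine the last two bounds using $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$. ∎

**Proof of Corollary 2.** Let $\sigma$ be a common strong convexity modulus of the $\phi_u$. Take $c_u=c$ small and $\nu=c\sigma$. Then $\Phi$ has the form $\Psi_\nu$, with the terms $\phi_{uv}$ and $\phi_u-\frac\sigma2\theta_u^2$ in place of the $p_i$. With $W=0$, Lemma 4 uses only convexity, dependence on at most two coordinates, and the Lipschitz bounds. It therefore applies with $\mu=\nu$.

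We use the computation-tree description of min-sum [14, 15]. The estimate of $\theta_u$ after $m$ rounds is the root value of the minimizer of $\Phi$ unrolled along the non-backtracking walks of length at most $m$ from $u$. By optimality, the value at a node of depth less than $m$ is a fixed point of the projected gradient update, with views given by its neighbors in the tree.

Let $J^j$ be the smallest box that contains the minimizer of $\Phi$ and all node values of depth at most $m-j$ in these trees. Then $J^{j+1}\subseteq J^j\cap\mathcal T(J^j)$ for $0\le j<m$. By Lemma 4(b), the estimation error in $\|\cdot\|_c$ is at most $(1-\nu)^{m/2}$ times the diameter of the given box. ∎

## Appendix E. Proof of Theorems 3 and 4

Let agent $1$ enter at least three rows. Choose a unit vector $e$ such that $\alpha_u=e^\top a_{u1}\ne0$ for all $u\in\mathcal R_1$, and put $\alpha_u=0$ for the other rows.

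For $\delta>0$, let $\theta_u^\circ=\theta_u(0)-\delta/\alpha_u$ if $u\in\mathcal R_1$, and $\theta_u^\circ=\theta_u(0)$ otherwise. Choose $\delta$ so small that $\theta_u^\circ\pm2\delta/\alpha_u\in\Theta_u$ for all $u\in\mathcal R_1$.

Take a feasible point $\bar x$. Put $Q_1=ee^\top+\varepsilon I$ and $Q_i=\varepsilon I$ for $i\ne1$, and define
$$H_i(x_i)=\tfrac12(x_i-\bar x_i)^\top Q_i^{-1}(x_i-\bar x_i)-\Big(\sum_ua_{ui}\theta_u^\circ\Big)^{\!\top}x_i .$$
Then
$$x_i(\theta)=\bar x_i-Q_i\sum_ua_{ui}(\theta_u-\theta_u^\circ).$$
Thus $\theta^\circ\in\mathcal H$ and $x^*=\bar x$. The Hessian of $\Psi$ is $G=\alpha\alpha^\top+\varepsilon AA^\top$, where $A$ is the matrix of all rows.

Use the coordinates $y_u=\alpha_u(\theta_u-\theta_u^\circ)$ for $u\in\mathcal R_1$. With the other prices fixed, the unconstrained minimizer in coordinate $u$ is
$$y_u=-\sum_{v\in\mathcal R_1\setminus\{u\}}y_v+O(\varepsilon),$$
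uniformly on the compact set $\Theta$. Fix $\varepsilon>0$ so that the error term is at most $\delta/2$.

The sum contains at least two terms, and the range of $y_u$ contains $[-2\delta,2\delta]$. Hence, if all $y_v\ge\delta$, the minimizer over $\Theta_u$ satisfies $y_u\le-3\delta/2$. The symmetric statement holds if all $y_v\le-\delta$.

We construct the schedule in phases. During a phase, every owner updates at every instant and sees the other prices as they were at the start of that phase.

Initially all $y_u=\delta$. By responsiveness, all $y_u\le-\delta$ after finitely many instants. End the phase at that time. The next phase likewise reaches $y_u\ge\delta$ for all $u\in\mathcal R_1$, and so on. This schedule is admissible.

At the start of every phase, the reply of agent $1$ satisfies
$$|e^\top(x_1(\theta)-x_1^*)|=(1+\varepsilon)\Big|\sum_{u\in\mathcal R_1}y_u\Big|\ge3\delta .$$
This proves Theorem 3(a).

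For Algorithm 1, we have $0<c_uG_{uu}\le c_uh_u\le1$. Each update within a phase multiplies the distance to the coordinate minimizer by at most $1-c_uG_{uu}<1$. Since $\Theta$ is compact, phases of one fixed length suffice. This proves Theorem 3(b).

In Theorem 4, the implication $1\Rightarrow2$ is Theorem 1(b), the implication $2\Rightarrow3$ is immediate, and $3\Rightarrow1$ follows from Theorem 3(b). ∎
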